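\documentclass{article}

\usepackage{amsmath,amssymb}

\title{Intuitionistic Knowledge Can Make\\ an Intermediate Logic Exponentially Harder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{defin}[theo]{Definition}

\def\proof{\par\smallskip\noindent {\bf Proof. }}
\def\com{\par\medskip\noindent{\bf Comment. }}
\def\fin{\hfill\rule{1ex}{1ex}\par\medskip}

\def\To{\Rightarrow}
\def\IEL{\ensuremath{\mathsf{IEL}}}
\def\IPC{\ensuremath{\mathsf{IPC}}}
\def\Log{\mathrm{Log}}
\def\cl#1{\ensuremath{\mathsf{#1}}}

\begin{document}
\maketitle

\begin{abstract}
V.~Krupski and A.~Yatmanov proved that the intuitionistic epistemic logic \IEL\ is
\cl{PSPACE}-complete, just like its intuitionistic base. We determine how much the
knowledge modality can cost when the base is an intermediate logic $L$. The resulting
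logic $\IEL(L)$ reduces to $L$ in exponential time, and in polynomial time if $L$ is the
logic of a class of trees. In general the exponential is unavoidable. We give a
\cl{coNP}-complete logic $L$, defined by two explicit axioms, for which $\IEL(L)$ is
\cl{coNEXP}-complete, and a logic $L$ in \cl{PSPACE}, defined by a class of finite
frames, for which $\IEL(L)$ is \cl{EXPSPACE}-complete.
\end{abstract}

\section{Introduction}

The logic \IEL\ of S.~Artemov and T.~Protopopescu \cite{ArtProt} extends the
intuitionistic propositional calculus \IPC\ by a modality $K$, read as ``it is verified
that''. Its only rule is Modus Ponens, and its modal axioms are:
\begin{itemize}
\item $K(F\to G)\to(KF\to KG)$,
\item $F\to KF$,
\item $\neg K\bot$.
\end{itemize}

V.~Krupski and A.~Yatmanov \cite{KrYa} found cut-free sequent calculi for \IEL\ based on
the rule
$$
\frac{\Gamma_1,\Gamma_2\To F}{\Gamma_1,K(\Gamma_2)\To KF}\;(KI)
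$$
and its variants. They showed that derivations of polynomial depth suffice, which puts
\IEL\ in \cl{PSPACE}. Their matching lower bound is the one for \IPC\ \cite{Stat} and does
not involve $K$. Thus, over \IPC, the modality leaves the complexity unchanged. Later work
produced calculi of linear depth \cite{Fio} and settled Craig and uniform interpolation
\cite{SuSano,Li}, again over the base \IPC.

Here we ask how far the theorem of \cite{KrYa} extends to other bases. For an
intermediate logic $L$, let $\IEL(L)$ be the result of adding the three modal axioms to
$L$. Our main result is that this step can raise the complexity by a full exponential. The
logic $L_0$ obtained from \IPC\ by adding the axioms
\begin{align*}
\alpha &= \neg\neg(p\wedge q)\to (p\to q)\vee\bigl(q\wedge((r\to p)\to r)\to r\bigr),\\
\beta  &= \neg\neg q\to (p\to q)\vee(\neg p\to q)
\end{align*}
is \cl{coNP}-complete, whereas $\IEL(L_0)$ is \cl{coNEXP}-complete (Section
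\ref{SECNEXP}). We also construct a logic $L$ in \cl{PSPACE} such that $\IEL(L)$ is
\cl{EXPSPACE}-complete (Section \ref{SECSPACE}). This second logic is given by a class of
finite frames, and we do not claim that it is finitely axiomatizable. By the hierarchy
theorems, both gaps are unconditional.

The gaps are the largest possible, because one translation of size $2^{O(n)}$ reduces
$\IEL(L)$ to $L$ for every $L$ (Section \ref{SECELIM}). Any translation that serves all
bases at once needs size $2^{\Omega(n)}$. For logics of classes of trees, however, there is
a polynomial translation (Section \ref{SECTREE}). The \cl{PSPACE} bound of \cite{KrYa} is
the case of all finite trees.

The closest earlier results are transfer theorems. Preservation of decidability and of
the finite model property was studied for fusions of classical modal logics in
\cite{KrWo} and for intuitionistic modal logics in \cite{WoZa}. Complexity of fusions was
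studied in \cite{Spaan}. The qualitative part of Section \ref{SECELIM} is in this
tradition. Its device of interpreting a modality by a propositional context was used for
lax logic in \cite{FaMe}; see also the embedding of lax logic into \IPC\ in \cite{Egly}.

Our two examples use frames built of levels, where each point is below all points of the
higher levels. A formula without $K$ needs only a few points of such a frame, since one
witness serves all the levels below it. With $K$, different points of a level can demand
different witnesses. So the tree-forcing technique of \cite{Lad} applies and yields levels
of exponential width (Section \ref{SECWIDE}).

\section{Epistemic extensions of intermediate logics}

The language has variables, $\bot$, $\wedge$, $\vee$, $\to$ and $K$. We write $\neg F$ for
$F\to\bot$, and $K^dF$ for $F$ preceded by $d$ copies of $K$. The empty conjunction is
$\neg\bot$. In the length $|F|$ a variable counts as one symbol. A sequent $\Gamma\To F$ is
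identified with the formula $\bigwedge\Gamma\to F$. The classes \cl{NEXP} and
\cl{EXPSPACE} allow the bounds $2^{n^{O(1)}}$, and completeness refers to polynomial-time
many-one reductions.

An {\em intermediate logic} is a consistent set $L\supseteq\IPC$ of $K$-free formulas
closed under substitution and Modus Ponens. The calculus $\IEL(L)$ is \IEL\ with all
substitution instances of members of $L$, in the full language, as extra axioms. Erasing
$K$ in a derivation shows that $\IEL(L)$ is conservative over $L$.

A {\em frame} is a nonempty partially ordered set. An {\em \IEL-model} \cite{ArtProt} on a
frame $W$ is an intuitionistic Kripke model on $W$ with a relation $R$ such that
\begin{itemize}
\item[(R1)] $uRv$ implies $u\le v$;
\item[(R2)] $u\le u'$ and $u'Rv$ imply $uRv$;
\item[(R3)] every point has an $R$-successor.
\end{itemize}
Here $u\Vdash KF$ means that all $R$-successors of $u$ force $F$. Forcing is persistent. A
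formula is {\em refutable} on $W$ if it fails at a point of some \IEL-model on $W$. For
$K$-free formulas this is the usual notion, since one can take $\le$ for $R$. For a nonempty
class $\mathcal C$ of frames, $\Log(\mathcal C)$ is the intermediate logic of all $K$-free
formulas refutable on no frame of $\mathcal C$.

We shall use selective filtration (see \cite{ChZa}) in the following form. A point is {\em
critical} for $A\to B$ if it forces $A$ and does not force $B$.

\begin{lem}[Selection]\label{SEL}
Fix a model on $W$, a $K$-free formula $G$ and a nonempty set $X\subseteq W$. Suppose that
whenever a subformula $A\to B$ of $G$ fails at $u\in X$, it has a critical point $v\in X$
with $v\ge u$. Then restricting the model to $X$ does not change the forcing of subformulas
of $G$ at points of $X$.
\end{lem}
\proof Induction on subformulas. For an implication, the restriction creates no new critical
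points, and by assumption it retains the necessary ones. \fin

\section{The modality can be eliminated}\label{SECELIM}

Fix a formula $F$. Let $KA_1,\ldots,KA_m$ list, without repetitions, the formula $K\bot$ and
all subformulas of $F$ that begin with $K$, where $A_1=\bot$. Take fresh variables
$k_1,\ldots,k_m$. Let $G^\circ$ be the result of replacing the outermost occurrences of the
formulas $KA_i$ in $G$ by the variables $k_i$. Put $B_i=A_i^\circ$. For
$S\subseteq\{1,\ldots,m\}$ put $k_S=\bigwedge_{i\in S}k_i$ and $B_S=\bigwedge_{i\in S}B_i$.

\begin{defin}\rm
The set $T$ consists of $\neg k_1$ and all formulas
$$
k_S\wedge(B_S\to B_j)\to k_j \qquad (S\subseteq\{1,\ldots,m\},\ 1\le j\le m).
$$
The translation $\tau(F)$ is the $K$-free sequent $T\To F^\circ$.
\end{defin}

The translation has length $2^{O(|F|)}$ and is computable in exponential time.

\begin{lem}\label{FRAME}
For any frame $W$, the formula $F$ is refutable on $W$ iff $\tau(F)$ is.
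\end{lem}
\proof Part ``only if''. In an \IEL-model refuting $F$, let $k_i$ hold exactly where $KA_i$
does. Then $B_i$ is equivalent to $A_i$, and $F^\circ$ to $F$. If $u$ forces $k_S$ and
$B_S\to B_j$, then by (R1) all its $R$-successors force $B_j$, so $u\Vdash k_j$. By (R3),
$k_1$ holds nowhere. Thus $T$ holds everywhere and $\tau(F)$ is refuted.

Part ``if''. Let $w$ force $T$ but not $F^\circ$. For $u\ge w$ define
$$
uRv \quad\mbox{iff}\quad u\le v \mbox{ and } v\Vdash B_i \mbox{ for all $i$ with }
u\Vdash k_i .
$$
For the other points $u$ let $uRv$ mean $u\le v$. Then (R1) holds, and (R2) follows from
persistence.

Let $u\ge w$ and $S=\{i: u\Vdash k_i\}$. If $u\nVdash k_j$, then $T$ gives
$u\nVdash B_S\to B_j$, so $B_j$ fails at some $R$-successor of $u$. The case $j=1$ proves
(R3). We also see that $u\Vdash k_j$ iff all $R$-successors of $u$ force $B_j$. By
induction, each subformula $G$ of $F$ is equivalent to $G^\circ$ at all points $u\ge w$.
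Hence $w\nVdash F$. \fin

\begin{theo}\label{ELIM}
For any intermediate logic $L$, \ $\IEL(L)\vdash F$ iff $\tau(F)\in L$.
\end{theo}
\proof Part ``if''. Substitute $KA_i$ for $k_i$. Then $F^\circ$ becomes $F$, the formula
$\neg k_1$ becomes an axiom, and the other members of $T$ become provable in \IEL\ by
$(KI)$.

Part ``only if''. For a $K$-free formula $X$ put
$$
\Box X=\bigvee_{S\subseteq\{1,\ldots,m\}}\bigl(k_S\wedge(B_S\to X)\bigr).
$$
The following formulas are derivable from $T$ in \IPC.
\begin{enumerate}
\item $X\to\Box X$. Use the disjunct for $S=\emptyset$.
\item $\Box(X\to Y)\to(\Box X\to\Box Y)$. The disjuncts for $S$ and $S'$ in the premises
imply the disjunct for $S\cup S'$ in the conclusion.
\item $\Box B_j\leftrightarrow k_j$. Use $T$ from left to right, and $S=\{j\}$ from right to
left.
\item $\neg\Box\bot$. Use item 3 with $j=1$.
\end{enumerate}
Let $G'$ be $G$ with every $K$ replaced by $\Box$. If $G$ is an instance of a member of $L$,
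then $G'\in L$. So items 1, 2 and 4 show that $(T\To G')\in L$ for every line $G$ of a
derivation in $\IEL(L)$. By item 3 and induction, $T$ implies $G'\leftrightarrow G^\circ$
for all subformulas $G$ of $F$. Therefore $(T\To F^\circ)\in L$. \fin

\begin{cor}\label{COMPL}
If $L=\Log(\mathcal C)$, then $\IEL(L)\nvdash F$ iff $F$ is refutable on a frame of
$\mathcal C$.
\end{cor}
\proof Combine Theorem \ref{ELIM} with Lemma \ref{FRAME}. \fin

\begin{cor}\label{UPPER}
If $L$ is decidable, then so is $\IEL(L)$. If $L\in\cl{coNP}$, then $\IEL(L)\in\cl{coNEXP}$.
If $L\in\cl{PSPACE}$, then $\IEL(L)\in\cl{EXPSPACE}$.
\end{cor}
\proof Run the algorithm for $L$ on $\tau(F)$. \fin

\com The exponential disappears if one adds the axiom $KKF\to KF$ of lax logic. In that case
let $T$ consist of $\neg k_1$ and the formulas $B_i\to k_i$ and
$(B_i\to k_j)\to(k_i\to k_j)$, and put $\Box X=\bigwedge_j((X\to k_j)\to k_j)$. This is a
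standard nucleus (see \cite{Diego}). It satisfies items 1--4 and $\Box\Box X\to\Box X$, so
the same proof gives a polynomial reduction for every $L$.

\section{The size of the translation}\label{SECTREE}

Call a frame a {\em tree} if it has a least point and the points below any point form a
chain. Along a chain, the set of true variables $k_i$ is determined by its cardinality. This
allows us to replace the $2^m$ sets $S$ by $m+1$ groups of fresh variables.

\begin{theo}\label{TREE}
If $L$ is the logic of a class of trees, then $L$ and $\IEL(L)$ are reducible to each other
in polynomial time.
\end{theo}
\proof One reduction is given by conservativity. For the other, take fresh variables $g_l$
and $d^l_j$. Let $T_1$ consist of $\neg k_1$, $g_0$, $\neg g_{m+1}$ and, for $0\le l\le m$
and $1\le j\le m$, the formulas
\begin{gather}
g_l\wedge k_j\to d^l_j\vee g_{l+1},\label{TA}\\
g_l\wedge\Bigl(\bigwedge_{i=1}^m(d^l_i\to B_i)\to B_j\Bigr)\to k_j\vee g_{l+1}.\label{TB}
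\end{gather}
By Corollary \ref{COMPL} it suffices to show that $F$ is refutable on a tree iff
$T_1\To F^\circ$ is refutable on it.

Part ``if''. By Lemma \ref{FRAME} we only need that $T_1$ implies $T$. Let $u$ force $T_1$,
$k_S$ and $B_S\to B_j$. There is $l\le m$ with $u\Vdash g_l$ and $u\nVdash g_{l+1}$. By
(\ref{TA}), $u\Vdash d^l_i$ for all $i\in S$. So $u$ forces the premise of (\ref{TB}), and
$u\Vdash k_j$.

Part ``only if''. In an \IEL-model refuting $F$, interpret $k_i$ as $KA_i$ and put
$S(u)=\{i:u\Vdash k_i\}$. Let $u\Vdash g_l$ iff $|S(u)|\ge l$. Let $u\Vdash d^l_i$ iff there
is $u'\le u$ with $|S(u')|=l$ and $i\in S(u')$. Then $\neg k_1$, $g_0$ and $\neg g_{m+1}$
hold everywhere. A critical point $u$ for (\ref{TA}) or (\ref{TB}) would have $|S(u)|=l$, so
(\ref{TA}) has none.

Consider (\ref{TB}), and let $|S(u)|=l$ and $u\nVdash k_j$. Choose $v$ with $uRv$ and
$v\nVdash B_j$. Suppose that $v'\ge v$ forces $d^l_i$, with witness $u'\le v'$. The points
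$u,u'$ are both below $v'$, hence comparable, and so $S(u')=S(u)$. Thus $u\Vdash k_i$, and
$v$ and $v'$ force $B_i$. We have shown that $v\Vdash\bigwedge_i(d^l_i\to B_i)$, so the
premise of (\ref{TB}) fails at $u$. Therefore $T_1$ holds everywhere. \fin

Without a restriction on the base, the length of $\tau$ is optimal up to a constant factor
in the exponent.

\begin{theo}\label{SIZE}
There are formulas $F_n$, $n\ge1$, of length $O(n)$ with the following property. Let $G$ be
a $K$-free formula such that, for every intermediate logic $L$, \ $\IEL(L)\vdash F_n$ iff
$G\in L$. Then $G$ has at least $2^n$ distinct subformulas.
\end{theo}
\proof Let $F_n$ be the sequent with succedent $q_0$ and antecedent
$$
(q_{i-1}\wedge Kp^b_i\to q_i)\to q_{i-1},\quad p^0_i\wedge p^1_i\to q,\quad
K(q_n\to q)\to q_n,\quad \neg\neg q,
$$
where $1\le i\le n$ and $b\in\{0,1\}$. The frame $P_d$ consists of the binary words of
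length at most $n$ in the prefix order, an antichain of $d$ points above all the words, and
a greatest point $t$.

{\em $F_n$ is refutable on $P_{2^n}$.} Name the points of the antichain $z_x$, for
$x\in\{0,1\}^n$. Let $t$ force all variables, let $z_x$ force $q_0,\ldots,q_n$ and all
$p_i^{x_i}$, and let a word $u$ force the $q_i$ with $i<|u|$. Let $R$ relate every point to
$t$, and a word $u$ also to all $z_x$ such that $u$ is a prefix of $x$. This is an
\IEL-model. A point where $q_{i-1}$ fails is a word shorter than $i$. Its extensions of
length $i$ that end in $b$ are critical for $q_{i-1}\wedge Kp_i^b\to q_i$. A point where
$q_n$ fails is a word, and $q_n\to q$ fails at its $R$-successors $z_x$. Only $t$ forces
$p_i^0\wedge p_i^1$. So the empty word forces the antecedent, but not $q_0$.

{\em $F_n$ is not refutable on $P_d$ for $d<2^n$.} Let $w_0$ force the antecedent but not
$q_0$, and fix $x\in\{0,1\}^n$. The first group of formulas gives points
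$w_0<w_1<\cdots<w_n$ with $w_i\Vdash q_{i-1}\wedge Kp_i^{x_i}$ and $w_i\nVdash q_i$. As
$K(q_n\to q)$ fails at $w_n$, there are $v,z$ with $w_nRv\le z$, $z\Vdash q_n$ and
$z\nVdash q$. Then $z>w_n$, so $z$ is not a word. Also $z\ne t$, because $t\Vdash q$. Thus
$z$ lies in the antichain and forces all $p_i^{x_i}$. By the formulas
$p_i^0\wedge p_i^1\to q$, different $x$ give different $z$. Hence $d\ge 2^n$.

Apply Corollary \ref{COMPL} to the logics $\Log(\{P_d\})$. It follows that $G$ is refutable
on $P_{2^n}$ but not on $P_{2^n-1}$. Take a model on $P_{2^n}$ in which $G$ fails at the
root. For each implication in $G$ mark one critical point of the antichain, if there is one.
If $G$ had fewer than $2^n$ subformulas, some point of the antichain would be unmarked. By
Lemma \ref{SEL} we could delete it and refute $G$ on $P_{2^n-1}$. \fin

This theorem uses a different base for each $n$. In the rest of the paper we obtain lower
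bounds for fixed bases.

\section{Knowledge forces wide levels}\label{SECWIDE}

\begin{defin}\rm
Let $N\ge1$ and $I\subseteq\{1,\ldots,N\}$. The frame $U(N,I)$ consists of the binary words
$u$ of length at most $N$ in which the letter $1$ occurs only at positions from $I$. They
are ordered by length: $u<v$ iff $|u|<|v|$. The words of length $l$ form {\em level} $l$,
which has $2^{|I\cap\{1,\ldots,l\}|}$ elements.

The set $\Gamma(N,I)$ consists of the formulas
\begin{equation}\label{STEP}
K\bigl(K^{N-i}(Kq\wedge p_i^b)\to K^{N-i}q\bigr)\to K^{N-i+1}q,
\end{equation}
where $1\le i\le N$, and either $b=0$, or $b=1$ and $i\in I$.
\end{defin}

\begin{lem}\label{EXTRACT}
Let a point $w$ of an \IEL-model force $\Gamma(N,I)$ but not $K^Nq$. Then there are points
$w_u\ge w$, for $u\in U(N,I)$, such that $w_u<w_{ub}$ whenever $ub\in U(N,I)$, and
$$
w_u\nVdash K^{N-|u|}q,\qquad w_u\Vdash K^{N-|u|}p_j^{u_j}\quad(1\le j\le|u|).
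$$
\end{lem}
\proof Induction on $|u|$. Assign $w$ to the empty word. Let $ub\in U(N,I)$ have length $i$,
and put $d=N-i$. The conclusion of (\ref{STEP}) fails at $w_u$, so its premise fails there
too. Hence there are points $v$ and $w_{ub}$ with
$$
w_uRv\le w_{ub},\qquad w_{ub}\Vdash K^d(Kq\wedge p_i^b),\qquad w_{ub}\nVdash K^dq.
$$
For $j<i$ we have $w_u\Vdash K^{d+1}p_j^{u_j}$, so $v$ and $w_{ub}$ force $K^dp_j^{u_j}$.
Finally, $w_{ub}\ne w_u$, since $K^{d+1}q$ holds at $w_{ub}$ and fails at $w_u$. \fin

\begin{lem}\label{REALIZE}
Let a frame $W$ be obtained from $U(N,I)$ by adding an upward closed set $Z$ of new points,
so that every word is below some point of $Z$. Fix a valuation on $W$ in which $q$ holds
exactly on $Z$, and $p_i^b$ holds exactly on $Z$ and at the words $u$ with $|u|=N$ and
$u_i=b$. It extends to an \IEL-model in which the empty word forces $\Gamma(N,I)$ but not
$K^Nq$.
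\end{lem}
\proof For $v\in Z$ let $uRv$ iff $u\le v$. For a word $v$ let $uRv$ iff $u$ is a word and
either $v\in\{u0,u1\}$ or $|v|\ge|u|+2$. Conditions (R1) and (R3) are immediate. Condition
(R2) holds because $u<u'$ and $u'Rv$, for a word $v$, imply $|v|\ge|u|+2$.

An $R$-path never leaves $Z$. A step between words increases the length, and it increases it
by exactly one only when it appends a letter. The letter $0$ can be appended to any word
shorter than $N$. Hence $K^dq$ fails exactly at the words $u$ with $|u|+d\le N$. In
particular, $K^Nq$ fails at the empty word.

Suppose that the conclusion of (\ref{STEP}) fails at $u$. Then $u$ is a word shorter than
$i$, so it has an $R$-successor $v$ of length $i$ with $v_i=b$. This $v$ forces
$K^{N-i+1}q$ but not $K^{N-i}q$. An $R$-path of $N-i$ steps from $v$ ends in $Z$ or in an
extension of $v$ of length $N$, so $v\Vdash K^{N-i}p_i^b$. Therefore the premise of
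(\ref{STEP}) fails at $u$. \fin

\section{From \cl{coNP} to \cl{coNEXP}}\label{SECNEXP}

Recall that $L_0$ is axiomatized over \IPC\ by $\alpha$ and $\beta$. Call a point {\em
inner} if it is not maximal. Let $\mathcal C_0$ be the class of finite frames with a least
point (the root) that satisfy two conditions:
\begin{itemize}
\item[(F1)] there are no inner points $a,b,c$ such that $a<b$ and $c$ is incomparable with
both $a$ and $b$;
\item[(F2)] any two inner points have a common upper bound.
\end{itemize}
In a finite model, $u\Vdash\neg\neg G$ iff all maximal points above $u$ force $G$. So a
point that forces $\neg\neg G$ but not $G$ is inner.

\begin{lem}\label{LZERO}
$L_0=\Log(\mathcal C_0)$.
\end{lem}
\proof Both axioms have the form $A\to B\vee C$ with $A,B,C$ free of disjunctions. Such an
axiom generates the same logic as $A\wedge(B\to h)\wedge(C\to h)\to h$ with a fresh variable
$h$; to recover the original, substitute $B\vee C$ for $h$. By McKay's theorem
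(\cite{McKay}, see also \cite{ChZa}), an intermediate logic with disjunction-free axioms is
the logic of its finite rooted frames. It remains to check that on such frames $\alpha$
expresses (F1) and $\beta$ expresses (F2).

Suppose that $\alpha$ is refuted. Then there are points $a,c$ forcing $\neg\neg(p\wedge q)$
with
$$
c\Vdash p,\quad c\nVdash q,\qquad a\Vdash q\wedge((r\to p)\to r),\quad a\nVdash r.
$$
Since $a\nVdash r\to p$, some $b>a$ forces $r$ but not $p$. All three points are inner. The
variable $p$ shows that $c\not\le b$, and $q$ shows that $a\not\le c$. So $c$ is
incomparable with $a$ and $b$, and (F1) fails.

Conversely, let $a,b,c$ violate (F1). Let $p$, $q$, $r$ fail exactly at the points $\le b$,
$\le c$, $\le a$ respectively. All maximal points force $p\wedge q$, and $c$ is critical for
$p\to q$. The point $b$ is critical for $r\to p$, and all points strictly above $a$ force
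$r$. Hence $a$ forces $q\wedge((r\to p)\to r)$ but not $r$, and $\alpha$ fails at the root.

If $\beta$ is refuted, there are inner points forcing $p$ and $\neg p$ respectively, and
they have no common upper bound. Conversely, let inner points $a,b$ have no common upper
bound. Let $q$ hold exactly at the maximal points, and $p$ exactly at the points $\ge a$.
Then $b\Vdash\neg p$, and $\beta$ fails at the root. \fin

\begin{lem}\label{SMALL}
Every $K$-free formula $G\notin L_0$ is refutable on a frame of $\mathcal C_0$ with
$O(|G|^2)$ points.
\end{lem}
\proof Let $G$ fail at the root of a model on $W\in\mathcal C_0$. For each implication in
$G$ that has inner critical points, choose one that is maximal among them. Let $Y$ consist
of the chosen points and the root. Form $X$ by adding to $Y$ the following maximal points of
$W$:
\begin{itemize}
\item for each $u\in Y$ and each implication in $G$, one maximal point of $W$ above $u$ that
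is critical for it, if such a point exists;
\item for each pair of inner points in $Y$, one maximal common upper bound.
\end{itemize}
Then $|X|=O(|G|^2)$. The inner points of the frame $X$ belong to $Y$ and are inner in $W$,
so $X\in\mathcal C_0$.

We verify the assumption of Lemma \ref{SEL}. Let $u\in X$, and let $v\ge u$ be critical for
an implication in $G$. We may assume $v>u$, so $u$ is inner and $u\in Y$. If $v$ is maximal,
a suitable point was added. Otherwise let $c\in Y$ be the point chosen for this implication.
If $v\le c$, then $u<c$. If not, then $c$ is incomparable with $v$, because $c<v$ is
excluded by the choice of $c$. By (F1), $c$ is then comparable with $u$. But $c\le u$ would
give $c<v$, so again $u<c$. \fin

For the lower bound we use {\em succinct $3$-colourability}, which is \cl{NEXP}-complete
\cite{PaYa}. An instance is a Boolean circuit $C$ with $2m$ inputs. The question is whether
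$C$ has a {\em colouring}, that is, a map $f:\{0,1\}^m\to\{1,2,3\}$ such that
$f(x)\ne f(y)$ whenever $C(x,y)=1$.

The idea is to create two inner points for each vertex $x$, one on each of two sides
$s\in\{0,1\}$. By (F2), points on opposite sides have a common maximal successor, where their
colours can be compared.

Take variables $e_s$, $a^s_1,\ldots,a^s_m$, $c^s_1,c^s_2,c^s_3$ for $s\in\{0,1\}$, and a
variable for each gate of $C$. Let $\Phi$ be a $K$-free formula of polynomial length that
says, classically:
\begin{itemize}
\item the gate variables carry the values computed by $C$ on the input $(a^0,a^1)$;
\item for each $s$ exactly one variable $c^s_j$ is true (call $j$ the colour of side $s$);
\item the two colours are equal if $a^0=a^1$, and different if the output of $C$ is $1$.
\end{itemize}
Put $N=m+1$ and $I=\{1,\ldots,N\}$. Let $\Delta$ consist of the following formulas, for
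$s\in\{0,1\}$ and $1\le i\le m$:
\begin{gather}
\neg\neg q,\qquad \neg\neg(e_0\wedge e_1\to\Phi),\label{DA}\\
p_N^s\to q\vee e_s,\qquad
p_N^s\to q\vee\bigvee_{j=1}^3(e_{1-s}\to c^s_j),\label{DB}\\
p_N^s\wedge p_i^1\to q\vee(e_{1-s}\to a_i^s),\qquad
p_N^s\wedge p_i^0\to q\vee(e_{1-s}\to\neg a_i^s).\label{DC}
\end{gather}
Let $S_C$ be the sequent $\Gamma(N,I),\Delta\To K^Nq$. It is computable from $C$ in
polynomial time. We write words of length $N$ as $xs$, with $x\in\{0,1\}^m$.

\begin{lem}\label{COLOUR}
$S_C$ is refutable on a frame of $\mathcal C_0$ iff $C$ has a colouring.
\end{lem}
\proof Part ``only if''. Lemma \ref{EXTRACT} gives points $w_{xs}$ that force $\Delta$,
$p_N^s$ and all $p_i^{x_i}$, but not $q$. By (\ref{DA}) they are inner. By (\ref{DB}),
$w_{xs}$ forces $e_s$, and it forces $e_{1-s}\to c^s_j$ for some $j$. Choose such a $j$ and
call it $f_s(x)$.

Let $x,y\in\{0,1\}^m$. By (F2) there is a maximal point $z$ above $w_{x0}$ and $w_{y1}$. It
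forces $e_0$ and $e_1$, and hence $\Phi$. Forcing of $K$-free formulas at $z$ is classical.
By (\ref{DC}), the values of $a^0$ and $a^1$ at $z$ are $x$ and $y$. The two colours at $z$
are $f_0(x)$ and $f_1(y)$. Taking $x=y$ we get $f_0=f_1$. Taking $x,y$ with $C(x,y)=1$ we see
that $f_0$ is a colouring.

Part ``if''. Let $f$ be a colouring. Add to $U(N,I)$ an antichain $Z$ consisting of points
$t_0$, $t_1$ and $z_{x,y}$, for $x,y\in\{0,1\}^m$. Put
$$
xs<t_s,\qquad x0<z_{x,y},\qquad y1<z_{x,y},
$$
and put all words shorter than $N$ below all of $Z$. The inner points are exactly the words.
Incomparable words have equal lengths, so (F1) holds. Two words of length $N$ are both below
some $t_s$ or both below some $z_{x,y}$, and (F2) follows.

Interpret $q$ and $p_i^b$ as in Lemma \ref{REALIZE}. Let $e_s$ hold at the words $xs$, at
$t_s$ and at all $z_{x,y}$. At $z_{x,y}$ give $a^0,a^1$ the values $x,y$, give the two sides
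the colours $f(x),f(y)$, and give the gate variables their values on the input $(x,y)$. At
all other points let the variables of $\Phi$ be false. This valuation is persistent.

Every maximal point forces $q$. Every $z_{x,y}$ forces $\Phi$, and neither $t_s$ forces
$e_0\wedge e_1$. So (\ref{DA}) holds everywhere. The variable $p_N^s$ holds only on $Z$,
where $q$ is true, and at the words $xs$. The points above $xs$ that force $e_{1-s}$ are the
$z_{x,y}$ if $s=0$ and the $z_{y,x}$ if $s=1$. At all of them $a^s=x$ and $c^s_{f(x)}$ is
true. So (\ref{DB}) and (\ref{DC}) hold everywhere. Since $\Delta$ is $K$-free, Lemma
\ref{REALIZE} completes the refutation. \fin

\begin{theo}\label{MAINNEXP}
The logic $L_0$ is \cl{coNP}-complete, and $\IEL(L_0)$ is \cl{coNEXP}-complete. In
particular, $\IEL(L_0)$ is not reducible to $L_0$ in polynomial time.
\end{theo}
\proof By Lemmas \ref{LZERO} and \ref{SMALL}, $G\notin L_0$ is certified by a model of
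polynomial size, and (F1), (F2) and forcing can be checked in polynomial time. By Glivenko's
theorem, $G$ is a classical tautology iff $\neg\neg G\in L_0$. So $L_0$ is
\cl{coNP}-complete.

The upper bound for $\IEL(L_0)$ is given by Corollary \ref{UPPER}. By Corollary \ref{COMPL}
and Lemmas \ref{LZERO} and \ref{COLOUR}, $\IEL(L_0)\vdash S_C$ iff $C$ has no colouring.
This is the lower bound. The last claim follows from $\cl{NP}\ne\cl{NEXP}$. \fin

\section{From \cl{PSPACE} to \cl{EXPSPACE}}\label{SECSPACE}

We encode an arbitrary set $M\subseteq\{0,1\}^*$ in the widths of levels. The widths are so
large that a $K$-free formula of length $s$ can detect only the words of $M$ shorter than
$\log_2 s$.

For $n\ge3$ and $I\subseteq\{1,\ldots,5n\}$, the frame $H(n,I)$ is obtained by placing $2n$
points $y_1,\ldots,y_n,z_1,\ldots,z_n$ above all of $U(5n,I)$. The only strict inequalities
between the new points are $y_i<z_j$ for $i\ne j$. This is a familiar way to make frames
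distinguishable by formulas (cf.\ \cite{ChZa}); here it records the number $n$.

Put $I_n=\{1,\ldots,n\}$. For $\sigma\in\{0,1\}^n$ let $I_\sigma\subseteq\{1,\ldots,5n\}$ be
the set whose characteristic word is $1^n$ followed by $n$ blocks. Block $i$ is $1001$ if
$\sigma_i=1$, and $0110$ if $\sigma_i=0$.

\begin{defin}\rm
The class $\mathcal C_M$ consists of the frames $H(n,I_n)$ with $n\ge3$ and the frames
$H(|\sigma|,I_\sigma)$ with $\sigma\in M$ and $|\sigma|\ge3$. Put $L_M=\Log(\mathcal C_M)$.
\end{defin}

\begin{lem}\label{EASY}
For any $M$, the condition $G\notin L_M$ can be recognized in nondeterministic polynomial
time, given $G$ and the list of all words of $M$ shorter than $\log_2|G|$.
\end{lem}
\proof Put $s=|G|$. Let $H_s(n,I)$ be the result of cutting down to $s$ words every level of
$H(n,I)$ that has more. We claim that $G\notin L_M$ iff $G$ is refutable on one of the frames
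\begin{equation}\label{LIST}
H_s(n,I_n)\quad(3\le n\le 3s),\qquad
H_s(|\sigma|,I_\sigma)\quad(\sigma\in M,\ 3\le|\sigma|<\log_2 s).
\end{equation}
They have $O(s^2)$ points each, so the claim implies the lemma.

Sending each deleted word to a retained word of the same level, and fixing the other points,
is a p-morphism of $H(n,I)$ onto $H_s(n,I)$. Hence a refutation on $H_s(n,I)$ lifts to
$H(n,I)$. This proves the part ``if''.

Now let $G$ fail at the root of a model on $H(n,I)\in\mathcal C_M$. For each of the fewer
than $s$ implications in $G$, mark the following points, as far as they exist: one critical
word of greatest length, one critical point among the $y_i$, and two critical points among
the $z_j$ (or the only one).

Any set $X$ that contains the root and the marked points satisfies the assumption of Lemma
\ref{SEL}. Indeed, let $u\in X$ and let $v>u$ be critical for an implication. If $v$ is a
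word, the word marked for this implication is above $u$. If $u$ is a word and $v$ is not, a
marked $y_i$ or $z_j$ will do. If $u=y_i$, then either $v$ is marked, or two critical points
$z_j$ are marked and one of them is above $y_i$.

Put $n'=\min(n,3s)$ and form $X$ as follows. Keep $y_i,z_i$ for $n'$ indices $i$, including
the indices of all marked points. Keep the levels $0,\ldots,n'$ and $4n'$ further levels,
including all levels with marked words. This is possible, since either $n'=n$ and nothing is
dropped, or $n'=3s$. Finally, cut down to $s$ words every kept level that has more,
retaining the marked words. Then $G$ is refutable on $X$.

If $2^n<s$, then $n'=n$ and $X$ is isomorphic to $H_s(n,I)$. If $2^n\ge s$, then also
$2^{n'}\ge s$. Since $I\supseteq I_n$, level $l$ of $H(n,I)$ has $2^l$ words for $l\le n'$,
and at least $s$ words for $l>n'$. So $X$ is isomorphic to $H_s(n',I_{n'})$. In both cases
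the frame occurs in (\ref{LIST}). \fin

\begin{lem}\label{HARD}
Any $M$ is reducible in polynomial time to the complement of $\IEL(L_M)$.
\end{lem}
\proof Words shorter than $3$ are handled by a table. Let $|\sigma|=n\ge3$ and $N=5n$. The
antecedent of the sequent $S_\sigma$ consists of $\Gamma(N,I_\sigma)$ and the formulas
$$
p_i^0\wedge p_i^1\to q,\qquad \neg c_j\to q,\qquad \neg(c_j\wedge c_k),\qquad
\neg\neg(c_1\vee\cdots\vee c_n),
$$
where $1\le i\le N$ and $j,k\in\{1,\ldots,n\}$, $j\ne k$. Its succedent is
$$
K^Nq\;\vee\;\bigvee_{j=1}^n\Bigl(\neg c_j\to\bigvee_{k\ne j}\neg c_k\Bigr).
$$
By Corollary \ref{COMPL} it suffices to prove that $\sigma\in M$ iff $S_\sigma$ is refutable
on a frame of $\mathcal C_M$.

Let $\sigma\in M$. Apply Lemma \ref{REALIZE} to $H(n,I_\sigma)$, with $Z$ consisting of all
$y_i$ and $z_i$, and let $c_j$ hold only at $z_j$. No word forces $p_i^0\wedge p_i^1$ or
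$\neg c_j$, so the root forces the antecedent. The point $y_j$ forces $\neg c_j$ and no other
$\neg c_k$. So the succedent fails at the root.

Conversely, let a point $w$ of a model on $H(n',I')\in\mathcal C_M$ force the antecedent but
not the succedent.

I. {\em We have $n'=n$.} Each maximal point above $w$ forces exactly one $c_j$; call $j$ its
colour. For each $j$ there is $v_j\ge w$ such that the colours occurring above $v_j$ are
exactly those different from $j$. In particular, all $n$ colours occur. As $n\ge3$, the
point $v_j$ is below at least two maximal points but not below all of them. So it is one of
the $y_i$. The point $w$ is below the distinct points $v_1$ and $v_2$, so it is a word, and
all $n'$ maximal points are coloured. Exactly one maximal point is not above $v_j$, so the
colour $j$ occurs exactly once. Thus $n'=n$.

II. {\em Each level of $U(N,I')$ is at least as large as the same level of
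$U(N,I_\sigma)$.} By I, each of the points $y_i,z_i$ forces some $\neg c_j$, and hence
forces $q$. Take the points $w_u$, $u\in U(N,I_\sigma)$, from Lemma \ref{EXTRACT}. They do
not force $q$, since $q$ implies $K^dq$. So they are words of $U(N,I')$. Extend $u$ by zeros
to length $N$. The prefixes of the extended word give a strictly increasing chain of $N+1$
points through $w_u$. There are only $N+1$ levels, so $w_u$ lies on level $|u|$.

Suppose that $w_u=w_{u'}$ for words $u,u'$ of length $l$ with $u_i\ne u'_i$. This point
forces $K^{N-l}p_i^0$, $K^{N-l}p_i^1$ and $p_i^0\wedge p_i^1\to q$. Then it forces
$K^{N-l}q$, a contradiction. Consequently,
\begin{equation}\label{COUNT}
|I_\sigma\cap\{1,\ldots,l\}|\le|I'\cap\{1,\ldots,l\}|\qquad(1\le l\le N).
\end{equation}

III. {\em We have $\sigma\in M$.} The case $l=N$ of (\ref{COUNT}) excludes $I'=I_n$. So
$I'=I_{\sigma'}$ for some $\sigma'\in M$ of length $n$. Both characteristic words have
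$n+2(i-1)$ ones before block $i$. If $\sigma_i=1$ and $\sigma'_i=0$, then (\ref{COUNT}) fails
at the first position of this block. If $\sigma_i=0$ and $\sigma'_i=1$, it fails at the third
position. Hence $\sigma=\sigma'$. \fin

\begin{theo}\label{MAINSPACE}
There is an intermediate logic $L\in\cl{PSPACE}$ with the finite model property such that
$\IEL(L)$ is \cl{EXPSPACE}-complete.
\end{theo}
\proof By padding, there is an \cl{EXPSPACE}-complete set $M$ decidable in space $2^{O(n)}$.
The list of its words shorter than $\log_2 s$ is computable in space polynomial in $s$. So
$L_M\in\cl{PSPACE}$ by Lemma \ref{EASY}, and $\IEL(L_M)\in\cl{EXPSPACE}$ by Corollary
\ref{UPPER}. Hardness follows from Lemma \ref{HARD}, because \cl{EXPSPACE} is closed under
complement. \fin

\com Suppose that a logic has a sound calculus in which the rules have boundedly many
premises and the instances of axioms and rules are recognizable in polynomial time. Suppose
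also that every theorem has a derivation of polynomial depth made of sequents of polynomial
size. The game argument of \cite{KrYa} then puts the logic in \cl{PSPACE}. Since
$\cl{PSPACE}\ne\cl{EXPSPACE}$, the logic $\IEL(L)$ of Theorem \ref{MAINSPACE} has no such
calculus. By Theorem \ref{MAINNEXP}, neither has $\IEL(L_0)$, unless
$\cl{PSPACE}=\cl{NEXP}$.

\end{document}
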